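# Anchor, Concentrate, and Descend: A Short Proof of the DrTab Correction Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

A tabular foundation model can be adapted with a gradient computed by cross-fitting on its training table. The main theorem of DrTab guarantees that, with high probability, a suitable step along this gradient lowers the full-context objective whenever the gradient norm exceeds an explicit error radius. The original proof obtains this radius from a second-order cancellation between folds, a vector Efron–Stein inequality, and McDiarmid's inequality. We show that the first two ingredients are unnecessary. Comparing every context with the population summary bounds the gradient error by deviations of ordinary sample means, and one application of McDiarmid's inequality then gives the radius. This proves the theorem at full strength. It also removes the Lipschitz-Jacobian hypothesis and the corresponding term in the radius.

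## 1 Introduction

Tabular foundation models predict the label of a query row from a context of labeled rows. Fine-tuning on a single table creates a mismatch: gradients are computed with part of the table held out, whereas the deployed model reads the whole table.

DrTab (Anonymous, 2027, Theorem 1) bounds the improvement that survives this mismatch. The theorem has a deterministic part, which is a standard descent estimate, and a probabilistic part, which bounds the distance between the cross-fitted and full-context gradients. Nearly all the work lies in the second part, where the original proof treats bias and fluctuation separately. It controls the bias by a Taylor expansion whose linear terms cancel across folds. It controls the fluctuation of the resulting dependent sum by the Efron–Stein and McDiarmid inequalities. This suggests a question: *Does the guarantee require a separate analysis of the bias and variance of the cross-fitted gradient?*

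We show that it does not, in three steps. **Anchor** replaces each context summary by its population value, which leaves only averages of independent rows. **Concentrate** bounds these averages using the variance of a sample mean and McDiarmid's inequality. **Descend** applies the usual smoothness estimate. The simplification comes from the first step, and the other two are classical. The complete proof is in Appendix A and uses no result of the DrTab paper.

## 2 Preliminaries

**Tables and folds.** We use the model of Anonymous (2027, Appendix A.2). The table $\mathcal D=(Z_1,\dots,Z_N)$ consists of independent copies of a random row $Z$. The index set $[N]$ is partitioned, independently of the rows, into $K\ge2$ folds $\mathcal P_1,\dots,\mathcal P_K$ of equal size. Each context $\mathcal C_k=[N]\setminus\mathcal P_k$ has size
$$m=N(K-1)/K\ge N/2.$$
A fixed row encoder $\psi$ defines the summaries
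$$\mu_{\mathcal C_k}=\frac1m\sum_{i\in\mathcal C_k}\psi(Z_i),\qquad \mu_{\mathcal D}=\frac1N\sum_{i=1}^N\psi(Z_i),\qquad \mu=\mathbb E\,\psi(Z).$$
All maps are measurable, and all norms are Euclidean or separable Hilbert norms.

**Objectives and gradients.** Let $\mathcal J_{\mathcal D}(w)$ be the full-context objective, with $w=0$ the pretrained state. For $s\in\{m,N\}$, a fixed map $U_s(a,z)$ gives the loss gradient at $w=0$ for a query $z$ and a context of size $s$ with summary $a$. Put $\mathcal H_s(a)=\mathbb E\,U_s(a,Z)$. The full-context and cross-fitted gradients are
$$h=\nabla\mathcal J_{\mathcal D}(0)=\mathcal H_N(\mu_{\mathcal D}),\qquad \widehat h=\frac1N\sum_{k=1}^K\sum_{i\in\mathcal P_k}U_m(\mu_{\mathcal C_k},Z_i).$$
Adding a common deterministic regularizer to the two objectives leaves $\widehat h-h$ unchanged, so the results below cover that case too.

**Assumptions.** For every row $z$ and all $a,a'$ in a convex region containing the context summaries,
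$$\begin{gathered}\|\psi(z)\|\le R_\psi,\qquad \|U_m(a,z)\|\le B,\qquad \|U_m(a,z)-U_m(a',z)\|\le\Lambda\|a-a'\|,\\ \|\mathcal H_m(a)-\mathcal H_N(a)\|\le b_{m,N}.\end{gathered}\tag{1}$$
We write $A=B+2\Lambda R_\psi$. The point $\mu=\mathbb E\mu_{\mathcal D}$ lies in the closure of the region. Each map $U_m(\cdot,z)$ extends to that closure by continuity, with the same constants, so $U_m(\mu,z)$ is defined.

The DrTab paper assumes, in addition to (1), that $U_N$ obeys the same bounds as $U_m$ and that $\mathcal H_N$ has an $M$-Lipschitz Jacobian. We use neither assumption. With $v_\psi=\mathbb E\|\psi(Z)-\mu\|^2$, its error radius is
$$\epsilon_{N,K}(\delta)=\underbrace{b_{m,N}+2A\sqrt{\frac{1+\log(1/\delta)}{N}}}_{=:\ \epsilon_0(\delta)}\;+\;\frac{Mv_\psi}{2N(K-1)}.\tag{2}$$

**McDiarmid's inequality.** We quote one result, which the original proof also uses (McDiarmid, 1989). Let $F$ be a real function of $N$ independent random variables, and suppose that changing any one argument changes $F$ by at most $c$. Then, for $0<\delta<1$, with probability at least $1-\delta$,
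$$F\le\mathbb EF+c\sqrt{\tfrac N2\log(1/\delta)}.\tag{3}$$

Appendix B credits the earlier work on which the argument draws.

## 3 Anchor, Concentrate, and Descend

### 3.1 Anchor: Reducing the Error to Sample Means

The terms of $\widehat h$ are dependent because each query appears in the contexts of other queries. If every context summary is replaced by the deterministic point $\mu$, the terms become independent, and their average is
$$\bar h=\frac1N\sum_{i=1}^NU_m(\mu,Z_i),\qquad \mathbb E\bar h=\mathcal H_m(\mu).$$
The Lipschitz condition bounds the cost of this replacement. For every table,
$$\|\widehat h-h\|\le b_{m,N}+S,\qquad S=\underbrace{\frac\Lambda K\sum_{k=1}^K\|\mu_{\mathcal C_k}-\mu\|}_{\text{fold contexts}}+\underbrace{\|\bar h-\mathcal H_m(\mu)\|}_{\text{queries}}+\underbrace{\Lambda\|\mu_{\mathcal D}-\mu\|}_{\text{full context}}.\tag{4}$$

### 3.2 Concentrate: Obtaining the Error Radius

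Each norm in $S$ is the distance from an average of bounded i.i.d. vectors to its expectation. The mean of $S$ and its sensitivity to one row can therefore be bounded term by term.

**Proposition 1 (Finite-table gradient error).** *Under (1), for every $0<\delta<1$, with probability at least $1-\delta$ over the table and the partition,*
$$\|\widehat h-h\|\le\epsilon_0(\delta).$$

### 3.3 Descend: Turning the Radius into Improvement

**Theorem 1 (The DrTab correction bound).** *Let $\widehat G=\|\widehat h\|$ and $L>0$. Suppose that $\|\widehat h-h\|\le\epsilon<\widehat G$, and put*
$$w_1=-\frac1L\Big(1-\frac{\epsilon}{\widehat G}\Big)\widehat h.$$
*If the segment $[0,w_1]$ is feasible and $\mathcal J_{\mathcal D}$ is $L$-smooth along it, then*
$$\mathcal J_{\mathcal D}(0)-\mathcal J_{\mathcal D}(w_1)\ge\frac{(\widehat G-\epsilon)^2}{2L}.\tag{5}$$
*Under (1), with probability at least $1-\delta$, the hypothesis $\|\widehat h-h\|\le\epsilon$ holds simultaneously for all $\epsilon\ge\epsilon_0(\delta)$.*

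By (2), the choice $\epsilon=\epsilon_{N,K}(\delta)$ is allowed. It gives the original theorem with the same step, improvement, and confidence level. The choice $\epsilon=\epsilon_0(\delta)$ gives a guarantee that does not involve $M$.

## 4 Comparison with the Original Proof

We consider two questions. **(RQ1)** Which steps are removed? **(RQ2)** Does the new proof rely implicitly on cancellation between folds? Nothing in this section is needed for Theorem 1.

### 4.1 RQ1: Which Steps Are Removed?

Table 1: Ingredients of the two proofs.

| Purpose | Original proof | Present proof |
|---|---|---|
| Compare the contexts | Fold-averaging identity, Taylor expansion, and quadratic remainder bound | Triangle inequality (4) |
| Identify the bias | Independence of each held-out row from its context | Not needed |
| Compute a second moment | Difference of two nested sample means | One sample mean |
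| Bound the variance of $\widehat h-h$ | Vector Efron–Stein inequality | Not needed |
| Obtain the tail bound | McDiarmid's inequality | McDiarmid's inequality |
| Obtain descent | Smoothness estimate | Smoothness estimate |

**The shorter argument loses nothing in the constants.** The original proof spends $\sqrt2A/\sqrt N$ on the expected fluctuation alone and then adds the bias. Appendix A.1 shows that the same amount bounds $\mathbb ES$, which covers the fluctuation together with all bias other than $b_{m,N}$.

### 4.2 RQ2: Is Cancellation Used Implicitly?

**The proof applies where the cancellation fails.** Let $Z$ be uniform on $\{-1,1\}$, and take $\psi(z)=z$. For $a\in[-1,1]$, use the query loss $\frac12(w+|a|)^2$ at both context sizes, so that $U_m(a,z)=U_N(a,z)=|a|$. Then (1) holds with $B=\Lambda=R_\psi=1$ and $b_{m,N}=0$, and Theorem 1 applies.

Here $\mathcal H_N(a)=|a|$ is not differentiable at $\mu=0$. Fix $K$ and let $N\to\infty$ through multiples of $K$. The central limit theorem, with uniform integrability supplied by the second moments, gives
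$$\sqrt N\,\mathbb E(\widehat h-h)=\sqrt N\big(\mathbb E|\mu_{\mathcal C_1}|-\mathbb E|\mu_{\mathcal D}|\big)\longrightarrow\sqrt{\frac2\pi}\left(\sqrt{\frac K{K-1}}-1\right)>0.$$
The bias thus has order $N^{-1/2}$, whereas the Taylor argument gives $O(N^{-1})$ under its extra hypothesis. That finer bias estimate is an intermediate result of the original proof. It is not part of the theorem, and we do not reprove it.

## 5 Conclusion

The DrTab correction bound follows from the triangle inequality, the variance of a sample mean, McDiarmid's inequality, and the standard descent estimate. Anchoring the contexts at the population summary removes the separate bias and variance analyses, along with the need to differentiate with respect to the context. As in the original, the probability guarantee concerns the first update, equal folds chosen independently of the data, and contexts that act through a mean summary.

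## A Mathematical Support for the Correction Bound

### A.1 The population anchor and the error radius

**Proof of Proposition 1.** Condition on the partition. The rows remain i.i.d.

*Anchor.* Write
$$\widehat h-h=\big[\widehat h-\bar h\big]+\big[\bar h-\mathcal H_m(\mu)\big]+\big[\mathcal H_m(\mu)-\mathcal H_m(\mu_{\mathcal D})\big]+\big[\mathcal H_m(\mu_{\mathcal D})-\mathcal H_N(\mu_{\mathcal D})\big].$$
Each fold has $N/K$ rows and $U_m(\cdot,z)$ is $\Lambda$-Lipschitz, so the first bracket has norm at most $\frac\Lambda K\sum_k\|\mu_{\mathcal C_k}-\mu\|$. The map $\mathcal H_m$ is also $\Lambda$-Lipschitz, so the third has norm at most $\Lambda\|\mu_{\mathcal D}-\mu\|$. The fourth has norm at most $b_{m,N}$. This proves (4).

*Concentrate.* Let $\bar X$ be the average of $n$ i.i.d. vectors of norm at most $r$. Then
$$\mathbb E\|\bar X-\mathbb E\bar X\|^2=\frac{\mathbb E\|X_1\|^2-\|\mathbb EX_1\|^2}{n}\le\frac{r^2}{n}.$$
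Hence $\|\bar X-\mathbb E\bar X\|$ has mean at most $r/\sqrt n$. By the triangle inequality, it changes by at most $2r/n$ when one vector is replaced.

Apply these two facts to each norm in $S$. Since $m\ge N/2$,
$$\mathbb ES\le\frac{\Lambda R_\psi}{\sqrt m}+\frac{B}{\sqrt N}+\frac{\Lambda R_\psi}{\sqrt N}\le A\sqrt{\frac2N}.$$
A row lies in $K-1$ of the contexts $\mathcal C_k$, so replacing it changes $S$ by at most
$$\frac{K-1}{K}\cdot\frac{2\Lambda R_\psi}{m}+\frac{2B}{N}+\frac{2\Lambda R_\psi}{N}=\frac{2A}{N}.$$
By (3) and the inequality $1+\sqrt u\le\sqrt{2(1+u)}$, with probability at least $1-\delta$,
$$S\le A\sqrt{\frac2N}\Big(1+\sqrt{\log(1/\delta)}\Big)\le2A\sqrt{\frac{1+\log(1/\delta)}{N}}.$$
Combining this with (4) and averaging over the partition completes the proof. □

### A.2 The first update

**Proof of Theorem 1.** Put $g=\widehat G-\epsilon$. The step $w_1$ has length $g/L$ and points along $-\widehat h$. By Cauchy–Schwarz,
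$$\langle h,w_1\rangle\le\langle\widehat h,w_1\rangle+\epsilon\|w_1\|=-g^2/L.$$
Smoothness along the segment then gives
$$\mathcal J_{\mathcal D}(w_1)-\mathcal J_{\mathcal D}(0)=\int_0^1\langle\nabla\mathcal J_{\mathcal D}(tw_1),w_1\rangle\,dt\le\langle h,w_1\rangle+\frac L2\|w_1\|^2\le-\frac{g^2}{2L}.$$
This is (5). The probability statement is Proposition 1. □

## B Related Work

**Diagnosing adaptation of tabular foundation models.** The closest work is Anonymous (2027), to which the model and the theorem are due. We retain its descent argument and its use of McDiarmid's inequality with sensitivity $2A/N$, including the final numerical relaxation, but apply the inequality to $S$ instead of $\|\widehat h-h\|$. A preprint on a system of the same name (DP Technology, 2026) states an improvement guarantee in terms of a different statistic, namely loss changes on rows excluded from the update. Our contribution is the observation that (4) replaces both the Taylor and Efron–Stein steps in the proof of the gradient-based theorem, with no loss in its constants.

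**Cross-validation and cross-fitting.** Bousquet & Elisseeff (2002) combine algorithmic stability with bounded differences, and Lei (2025, Section 2.4) surveys this approach for cross-validation. Comparing a cross-fitted average with an average evaluated at the population parameter is a standard device in semiparametric inference (Chernozhukov et al., 2018). Bayle et al. (2020) likewise approximate the centered cross-validation error by an average of functions of single rows. Inequality (4) is an elementary finite-sample instance of this idea.

**Sample means and inexact descent.** Bounding the deviation of a vector sample mean by its second moment and then applying McDiarmid's inequality is a textbook argument (Shawe-Taylor & Cristianini, 2004, Chapter 4; see also Szabó et al., 2014). The calculation in Appendix A.2 is standard for inexact gradient methods (see, e.g., Khanh et al., 2023), and safe policy gradient methods choose step sizes from improvement bounds of the same kind (Papini et al., 2019). We claim no novelty for either argument.
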